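# Relax and shift: near-optimal rounding of mixed-binary problems over every 0/1 polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary hyperparameters are usually learned through a continuous relaxation, and the central question is how much is lost in returning to a binary point. We answer it, up to a logarithmic factor, for every 0/1 polytope and every norm, symmetric or not. Suppose that each point of an $n$-dimensional 0/1 polytope lies within distance $\rho$ of some vertex of its minimal face. We show that a vertex within distance $O(\rho\log n)$ can then be found in randomized polynomial time. For symmetric norms, this can be done without increasing a given linear cost. A guarantee of this kind was known for the cube with a symmetric norm. The main tool is a partial coloring theorem for arbitrary polytopes: optimizing over a randomly shifted convex body halves the dimension of the current face. We deduce loss bounds for nonconvex bilevel problems and prove a companion bound for the concave penalty method. For data distillation we obtain the optimal loss $O(d/\tau^2)$, with $d$ model parameters and $\tau$ samples.

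## 1 Introduction

Many hyperparameters of a learning system are binary. They decide which samples are kept, which weights are pruned, or which group a feature joins, and they usually obey combinatorial constraints. Continuous bilevel solvers are good at finding fractional values for such variables. The difficult step is to turn these values into a feasible binary vector of comparable validation loss. Some loss is unavoidable, and its size depends on both the constraints and the directions in which the objective is sensitive. The purpose of this work is to show that one polynomial-time method always comes within a logarithmic factor of the unavoidable worst-case loss.

**Related works.** Venturini et al. [26] observe that the usual rounding rules have no guarantees, and they replace them with the concave penalty of [21]. They prove that the penalty is exact and that their method reaches a binary point under a condition on its iterates. They do not bound the objective value of that point. Cai et al. [8] obtain guarantees for data selection from a different, probabilistic relaxation, assuming weak submodularity.

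Without constraints, rounding is the subject of discrepancy theory; see [5]. Finding a nearly closest binary point is NP-hard [9], so the standard benchmark is the worst rounding error over all faces of the cube. It equals the hereditary discrepancy up to a factor of two [19]. Bansal [2] matched this benchmark up to a logarithmic factor for norms $\|Ah\|_\infty$, and Larsen [17] up to $O(\sqrt{\log n})$ for Euclidean norms. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [11] obtained $O(\log n)$ for every symmetric norm, which is the result closest to ours. Their proof rests on Gaussian partial coloring [14, 22] and on the coordinate structure of the cube.

Beyond the cube, Bansal and Nagarajan [4] prove a partial coloring lemma for matroid polytopes with linear side constraints. The works [7, 18, 25] study face-preserving rounding over general polytopes. They assume that an efficient rounding algorithm is available and add a cost guarantee to it, whereas we assume only that good roundings exist. We know of no earlier guarantee relative to the benchmark above for general 0/1 polytopes. For nonsymmetric norms, we know of none even on the cube.

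Several ingredients of our proofs have a history. The halving scheme is that of the partial coloring method, and solving one random convex program per round goes back to [13, 22]. The decomposition in Section 3 is a variant of those behind Steiner's formula and mixed volumes [6, 23]. Moving toward a barycenter to handle a nonsymmetric body appears, for Gaussian measure, in [10].

**Contributions and outline.** Section 2 defines the rounding radius $\rho$ and shows that it bounds the worst-case loss from below. Section 3 proves a partial coloring theorem for every polytope. Section 4 contains the main results, Theorems 2 and 3: the *relax and shift* method has error $O(\rho\log n)$ and runs in randomized polynomial time. Section 5 bounds the loss of the penalty method of [26] for smooth objectives. Section 6 gives two applications, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. For a polytope $P$, the set of vertices is $V(P)$, the linear span of $P-P$ is $E(P)$, and the smallest face containing $x\in P$ is $P_x$. Faces are nonempty, and $P$ is a face of itself. Volumes are taken in the affine space under consideration. The gauge of a convex body $K$ with $0$ in its interior is $\gamma_K(h)=\min\{t\ge0: h\in tK\}$. It is subadditive, and it is a norm when $K=-K$.

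## 2 Problem statement

As in [26], we study the problem
$$
\min_{(\lambda,\theta)\in\Lambda\times\Theta_{\rm bin}} G(\lambda,\theta):=F(\lambda,\theta,w(\lambda,\theta)),\qquad w(\lambda,\theta)=\operatorname*{argmin}_w f(\lambda,\theta,w). \tag{1}
$$
Its relaxation replaces $\Theta_{\rm bin}\subseteq\{0,1\}^p$ by a convex set $\Theta$. We are given any relaxed point $(\lambda,x)\in\Lambda\times\Theta$, such as the output of a continuous solver. We seek $z\in\Theta_{\rm bin}$ with a small *loss* $G(\lambda,z)-G(\lambda,x)$.

**Assumption 1.**

(i) $\Theta=\operatorname{conv}\Theta_{\rm bin}$ and $n:=\dim\Theta\ge1$.

(ii) $K\subset\mathbb R^p$ is a convex body with $R^{-1}\mathbb B\subseteq K\subseteq R\,\mathbb B$ for an integer $R\geq 2$.

(iii) There are a nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ and a map $g:\Lambda\times\Theta\to\mathbb R^p$ such that
$$
G(\lambda,\theta')\le G(\lambda,\theta)+\langle g(\lambda,\theta),\theta'-\theta\rangle+\omega\big(\gamma_K(\theta'-\theta)\big)
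$$
for all $\lambda\in\Lambda$ and $\theta,\theta'\in\Theta$. If $K\ne-K$, then $g=0$.

Condition (i) holds for budgets, group assignments, matroids, matchings, and all other 0/1 polytopes. Without it, linear objectives already have unbounded loss.

Condition (iii) requires no convexity. With $\omega(s)=Ls$ it covers Lipschitz objectives in any norm, including those of [26]. With $\omega(s)=Ls^2$ and $g=\nabla_\theta G$ it covers smooth objectives. The freedom to choose $K$ matters, because a bilevel objective is often insensitive to most directions. A nonsymmetric $K$ expresses one-sided requirements such as $Az\le Ax+b$ with $b>0$. An unbounded set of this kind can be intersected with a large ball.

Our benchmark is the *rounding radius*
$$
\rho=\rho_K(\Theta):=\max_{P\text{ face of }\Theta}\ \max_{x\in P}\ \min_{z\in V(P)}\gamma_K(z-x). \tag{2}
$$
It is the best error bound that a face-preserving rounding rule can satisfy, whatever its running time. It also bounds the worst-case loss from below.

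**Proposition 1.** *Let $\omega(s)=Ls$, or let $\omega(s)=Ls^2$ and let $K$ be a centered ellipsoid. There are an instance of (1) satisfying Assumption 1 and a global minimizer $(\lambda,x)$ of its relaxation such that every $z\in V(\Theta_x)$ has loss at least $\omega(\rho)$. If $K=-K$, the instance can be chosen so that this holds for every $z\in\Theta_{\rm bin}$.*

*Proof.* Let $P$ and $x$ attain (2), and take $G(\lambda,\theta)=\omega(\gamma_K(\theta-x))$. This has the form (1) with $f=\|w-\theta\|^2$. Condition (iii) follows from subadditivity in the first case and from expanding the square in the second. If $K=-K$, add a large multiple of an affine function that vanishes on $P$ and is positive on $\Theta\setminus P$. This changes only $g$. ∎

## 3 Reaching a low-dimensional face via a random shift

Let $P\subset\mathbb R^k$ be any $k$-dimensional polytope and let $x\in P$. Let $B=-B\subset\mathbb R^k$ be a convex body, and let $\psi:B\to\mathbb R$ be continuous and strictly convex. We draw $u$ uniformly from $x+B$ and compute
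$$
z(u)=\operatorname{argmin}\{\psi(z-u): z\in P\cap(u+B)\}. \tag{3}
$$
By symmetry of $B$, the point $x$ is feasible in (3), and $z(u)\in x+2B$. The next result controls the face on which $z(u)$ lands.

**Theorem 1.** *Let $D=\dim P_{z(u)}$. For every $s>0$,*
$$
\mathbb E\big[s^{-D}\big]\le\frac{\operatorname{vol}(P+sB)}{\operatorname{vol}(sB)} .
$$

*Proof.* For $t>0$ and $u\in P+tB$, let $z_t(u)$ be the minimizer of $\psi((z-u)/t)$ over $z\in P\cap(u+tB)$. The feasible-set map has a compact convex graph, and the minimizer is unique. Hence $z_t$ is continuous on the interior of $P+tB$. The sets
$$
U_Q(t)=\{u\in P+tB: z_t(u)\in\operatorname{ri}Q\},\qquad Q\text{ a face of }P,
$$
are therefore Lebesgue measurable, and they partition $P+tB$. We claim that
$$
\operatorname{vol}U_Q(t)=t^{\,k-\dim Q}\operatorname{vol}U_Q(1). \tag{4}
$$

Fix $Q$ and put $j=\dim Q$. The cone $T=\mathbb R_+(P-z)$ is the same for all $z\in\operatorname{ri}Q$, and it contains $E(Q)$. Define
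$$
B_Q=\{b\in B:\ b\text{ minimizes }\psi\text{ over }B\cap(b+T)\}.
$$
Let $z\in\operatorname{ri}Q$, $b\in B$, and $u=z-tb$. In the variable $b'=(z'-u)/t$, the problem defining $z_t(u)$ is to minimize $\psi$ over $B\cap(b+(P-z)/t)$. Near $b$, this set coincides with $B\cap(b+T)$. Local minimizers of convex problems are global, so $z_t(u)=z$ if and only if $b\in B_Q$. Thus
$$
U_Q(t)=\operatorname{ri}Q-tB_Q .
$$

The orthogonal projection $\pi$ onto $E(Q)^\perp$ is injective on $B_Q$. Indeed, suppose that $b\ne b'$ lie in $B_Q$ and $b-b'\in E(Q)$. Their midpoint belongs to both $B\cap(b+T)$ and $B\cap(b'+T)$. Its value is then at least $\max\{\psi(b),\psi(b')\}$, which contradicts strict convexity.

Consequently, for $y\in E(Q)^\perp$, the slice $U_Q(t)\cap(y+E(Q))$ is a translate of $\operatorname{ri}Q$ if $y\in-t\pi(B_Q)$, and it is empty otherwise. Fubini's theorem gives
$$
\operatorname{vol}U_Q(t)=t^{k-j}\operatorname{vol}_j(Q)\operatorname{vol}_{k-j}(\pi(B_Q)),
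$$
where a point has $0$-dimensional volume one. This proves (4).

Finally, $x+B\subseteq P+B$, so $z(u)\in\operatorname{ri}Q$ with probability at most $\operatorname{vol}U_Q(1)/\operatorname{vol}B$. By (4),
$$
\mathbb E[s^{-D}]\le\sum_Q\frac{s^{-\dim Q}\operatorname{vol}U_Q(1)}{\operatorname{vol}B}=\sum_Q\frac{\operatorname{vol}U_Q(s)}{\operatorname{vol}(sB)}=\frac{\operatorname{vol}(P+sB)}{\operatorname{vol}(sB)}.\qquad∎
$$

**Corollary 1.** *Let $a\ge2$ and $0<s\le(2a)^{-2}$. If $P$ is covered by at most $a^k$ translates of $sB$, then $D\le k/2$ with probability at least $3/4$.*

*Proof.* The set $P+sB$ is covered by at most $a^k$ translates of $2sB$, so $\mathbb E[s^{-D}]\le(2a)^k$. Markov's inequality gives
$$
\Pr[D\ge(k+1)/2]\le s^{(k+1)/2}(2a)^k\le \frac1{2a}\le\frac14.\qquad∎
$$

**Remark 1.**

(i) If $P$ is a cube, $D$ is the number of fractional coordinates, and Corollary 1 is a partial coloring lemma of the usual kind. The proof, however, uses nothing about the facets of $P$.

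(ii) The function $\psi$ is arbitrary, since all the randomness is in the shift. We will use this freedom to control the objective.

## 4 An iterative rounding method

A $k$-dimensional face of a 0/1 polytope has at most $2^k$ vertices. By (2), it is covered by that many translates of $-\rho K$. For symmetric $K$, this is the kind of covering that Corollary 1 requires.

To obtain a finer bound, let $e(P)$ be the least $s$ such that the face $P$ is covered by $4^{\dim P}$ translates of $-s(K\cap E(P))$. For real $k\ge1$, set
$$
e_k=\max\{e(P): P\text{ a face of }\Theta,\ 1\le\dim P\le k\}.
$$
Lemma 3 in Appendix A gives $1/(8R)\le e_k\le\rho\le R\sqrt p$.

A nonsymmetric $K$ may contain no useful symmetric body around the origin, so we first move the point to make room for the shift. We call $m$ a *center* of a $k$-dimensional convex body $X$ if
$$
\operatorname{vol}\big((X-m)\cap(m-X)\big)\ge4^{-k}\operatorname{vol}X .
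$$
The barycenter satisfies this inequality even with $2^{-k}$ in place of $4^{-k}$ [20].

> **Procedure** $\mathrm{Trial}(\theta,t)$
>
> 1. Set $k=\dim\Theta_\theta$, $y=\theta$, and $s=t$.
> 2. *(Drift.)* While $s>0$ and $\dim\Theta_y>k/2$:
>    - take a center $m$ of $K\cap E(\Theta_y)$, choosing $m=0$ if $K=-K$;
>    - let $s'$ be the largest number in $[0,s]$ with $y+s'm\in\Theta$;
>    - replace $y$ by $y+s'm$ and $s$ by $s-s'$.
> 3. If $\dim\Theta_y\le k/2$, return $\theta^+=y$.
> 4. *(Shift.)* Let $B=\{h\in E(\Theta_y): y\pm2h\in\theta+2tK\}$. Draw $u$ uniformly from $y+B$ and return
> $$\theta^+=\operatorname{argmin}\Big\{\langle g(\lambda,\theta),z-u\rangle+\frac{\delta}{(tR)^2}\|z-u\|^2:\ z\in\Theta_y\cap(u+B)\Big\}.$$

> **Algorithm 1: Relax and shift**
>
> **Input:** $(\lambda,x)\in\Lambda\times\Theta$, a tolerance $\delta>0$, and an integer $q\ge1$.
>
> 1. Set $\theta=x$.
> 2. If $\theta\in\Theta_{\rm bin}$, return $(\lambda,\theta)$.
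> 3. For $t=2^i/(8R)$, $i=0,1,2,\dots$, make $q$ independent calls to $\mathrm{Trial}(\theta,t)$. As soon as one returns $\theta^+$ with $\dim\Theta_{\theta^+}\le\frac12\dim\Theta_\theta$, set $\theta=\theta^+$ and go to step 2.

For symmetric $K$ the drift does nothing and $B=tK\cap E(\Theta_\theta)$. A trial then consists of one random draw and one convex program.

**Lemma 1.** *Let $k=\dim\Theta_\theta\ge1$. The output of $\mathrm{Trial}(\theta,t)$ always satisfies*
$$
\theta^+\in\Theta_\theta,\qquad\gamma_K(\theta^+-\theta)\le2t,\qquad\langle g(\lambda,\theta),\theta^+-\theta\rangle\le\delta. \tag{5}
$$
*If $t\ge2^{30}e_k$, or if $K=-K$ and $t\ge16\rho$, then $\dim\Theta_{\theta^+}\le k/2$ with probability at least $3/4$.*

*Proof.* Every pass of the drift stays in the current face, and it either exhausts $s$ or lowers the dimension. So the drift ends. Let $P_i$, $m_i$, $s_i$ be the face, center, and step length of pass $i$. Since $m_i\in K$, we have $y=\theta+\sum_is_im_i\in\theta+tK$.

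If the procedure stops at step 3, then $K\neq-K$, so $g=0$ and all claims hold. Assume from now on that it reaches step 4. Put $P=\Theta_y$ and $k'=\dim P$. Then $\sum_is_i=t$ and $k/2<k'\le k$.

The set $B$ is symmetric and convex. Since $y-\theta\in tK$ and $4B\subseteq2t(K-K)$,
$$
\frac{t}{2R}\,\mathbb B\cap E(P)\subseteq B\subseteq tR\,\mathbb B. \tag{6}
$$
Step 4 is thus an instance of (3) in the affine hull of $P$, and $\theta^+\in y+2B\subseteq\theta+2tK$. Comparing $\theta^+$ with the feasible point $y$ and using (6) gives $\langle g(\lambda,\theta),\theta^+-y\rangle\le\delta$. Either $y=\theta$ or $g=0$, so (5) follows.

If $K=-K$ and $t\ge16\rho$, then $P$ is covered by at most $2^{k}$ translates of $(\rho/t)B$, centered at its vertices. Corollary 1 applies with $a=2$.

Now let $t\ge2^{30}e_k$. Each pass of the drift leaves a symmetric amount of slack, and we show that these amounts add up. Put
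$$
K_i=K\cap E(P_i),\qquad S_i=(K_i-m_i)\cap(m_i-K_i),\qquad k_i=\dim P_i .
$$
If $h=\sum_is_ih_i$ with $h_i\in S_i$, then $y\pm h=\theta+\sum_is_i(m_i\pm h_i)\in\theta+tK$. Therefore
$$
E(P)\cap\sum_is_iS_i\subseteq2B. \tag{7}
$$

We have $\operatorname{vol}(K_i+S_i/2)\le(3/2)^{k_i}\operatorname{vol}K_i$ and $\operatorname{vol}(S_i/2)\ge8^{-k_i}\operatorname{vol}K_i$. By Lemma 2 in Appendix A, $K_i$ is covered by $12^{k_i}$ translates of $S_i$. The same holds for $-K_i$, because $S_i$ is symmetric. Hence $P_i$, and with it $P$, is covered by $48^{k_i}\le48^{2k'}$ translates of $e_kS_i$. One of these translates meets $P$ in a convex set $Y_i$ with
$$
\operatorname{vol}_{k'}Y_i\ge48^{-2k'}\operatorname{vol}_{k'}P,\qquad Y_i-Y_i\subseteq2e_kS_i .
$$

Let $Y=\sum_i(s_i/t)Y_i\subseteq P$. The Brunn–Minkowski inequality gives $\operatorname{vol}_{k'}Y\ge48^{-2k'}\operatorname{vol}_{k'}P$, and (7) gives $Y-Y\subseteq(4e_k/t)B$. Moreover, $\operatorname{vol}_{k'}(P+Y)\le2^{k'}\operatorname{vol}_{k'}P$. By Lemma 2 again, $P$ is covered by $a^{k'}$ translates of $(4e_k/t)B$, where $a=2\cdot48^2$. Since $4e_k/t\le2^{-28}\le(2a)^{-2}$, Corollary 1 yields $\dim\Theta_{\theta^+}\le k'/2\le k/2$ with probability at least $3/4$. ∎

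We can now prove the main result. From here on, $r=1+\lfloor\log_2n\rfloor$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Under Assumption 1, with probability at least $1-r4^{-q}$, Algorithm 1 returns $(\lambda,z)$ with $z\in V(\Theta_x)$ and*
$$
\gamma_K(z-x)\le C\sum_{j=0}^{r-1}e_{n/2^j}\le Cr\rho, \tag{8}
$$
$$
G(\lambda,z)-G(\lambda,x)\le\sum_{j=0}^{r-1}\omega\big(Ce_{n/2^j}\big)+r\delta\le r\,\omega(C\rho)+r\delta. \tag{9}
$$
*On this event, it evaluates $g$ at most $r$ times and solves $O(qr\log(pR))$ convex programs. If $K=-K$, the bounds in terms of $\rho$ hold with $C=64$.*

*Proof.* Call each execution of step 3 a round, and number the rounds $j=0,1,\dots$. Round $j$ starts on a face of dimension $k\le n/2^j$. Hence there are at most $r$ rounds, and the last one ends at a vertex of $\Theta_x$.

Let $t^*=2^{30}e_k$, or $t^*=\min\{2^{30}e_k,16\rho\}$ if $K=-K$. Since $t^*\ge1/(8R)$, one of the values of $t$ lies in $[t^*,2t^*]$. By Lemma 1, conditionally on the past, the round continues beyond this value with probability at most $4^{-q}$.

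If no round does so, (5) shows that each accepted step has gauge at most $4t^*$. By Assumption 1(iii), it increases $G$ by at most $\delta+\omega(4t^*)$. Summing over the rounds proves (8) and (9) with $C=2^{32}$, as well as the claim for symmetric $K$. Since $e_k\le R\sqrt p$, each round uses $O(\log(pR))$ values of $t$. ∎

Algorithm 1 uses exact sampling and exact convex optimization. Neither is essential, as the next result shows. Its proof is in Appendix B.

**Theorem 3.** *Let $\Theta$ and $K$ satisfy Assumption 1(i)–(ii). Suppose that we are given $R$, an oracle for linear optimization over $\Theta_{\rm bin}$, and an oracle evaluating $\gamma_K$ to any prescribed accuracy. Given a rational $x\in\Theta$ and $\eta\in\,]0,1[$, a randomized algorithm finds, with probability at least $1-\eta$, a vertex $z\in V(\Theta_x)$ such that*
$$
\gamma_K(z-x)\le2C\sum_{j=0}^{r-1}e_{n/2^j}\le2C(1+\log_2n)\,\rho .
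$$
*If $K=-K$ and $c\in\mathbb Q^p$ is given, it also ensures $\langle c,z\rangle\le\langle c,x\rangle$. The running time is polynomial in $p$, $\log R$, $\log(1/\eta)$, and the encoding lengths of $x$ and $c$.*

**Remark 2.**

(i) In the cases covered by Proposition 1, the loss (9) is optimal up to a factor $O(r)$. If $(\lambda,x)$ solves the relaxation globally, then (9) also bounds the gap to the optimal value of (1).

(ii) The algorithm does not need to know $\rho$. So any existence theorem for face-preserving rounding on a tractable 0/1 polytope, with errors in a fixed convex body, becomes algorithmic at a logarithmic cost. The logarithm disappears when the bounds on $e_{n/2^j}$ decay geometrically in $j$.

(iii) If $K$ is a centered ellipsoid, applying (9) to $G=\gamma_K(\cdot-x)^2$ gives distance $O(\rho\sqrt r)$. This extends the bound of [17] to every 0/1 polytope.

(iv) Taking the worst $x$ in (8) gives $e_n\le\rho\le Cr\,e_n$. Covering numbers of faces thus determine the rounding radius up to a logarithmic factor.

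## 5 The concave penalty method revisited

The method of [26] computes local minimizers of $G+\varphi/\varepsilon$ for decreasing $\varepsilon$, where $\varphi(\theta)=\sum_i\theta_i(1-\theta_i)$. For Lipschitz objectives it can stall: if $G=|\theta-1/2|$ on $[0,1]$, then $1/2$ is a local minimizer for every $\varepsilon$. For smooth objectives, we show that it competes with a quadratic version of our benchmark.

For a symmetric matrix $H$, define
$$
\Gamma(H)=\max_{P\text{ face of }\Theta}\ \max_{x\in P}\ \min_{z\in V(P)}\tfrac12\langle z-x,H(z-x)\rangle .
$$
This is the largest gap between the binary and the relaxed optimal value among quadratics with Hessian $H$. Indeed, the gradient at a relaxed minimizer $x$ is orthogonal to $E(\Theta_x)$, so no gap is larger. The construction in Proposition 1 attains the value.

**Theorem 4.** *Let Assumption 1(i) hold. Suppose that each $G(\lambda,\cdot)$ is $C^2$ near $\Theta$, and that $\Gamma(\nabla^2_{\theta\theta}G)\le\bar\Gamma$ on $\Lambda\times\Theta$ for some $\bar\Gamma>0$. Let $\varepsilon_k=\beta^k\varepsilon_0$, with $\beta\in\,]0,1[$ and $\varepsilon_0\ge p/(4\bar\Gamma)$. Starting from any $(\lambda^{-1},\theta^{-1})\in\Lambda\times\Theta$, let $(\lambda^k,\theta^k)$ be a local minimizer of $G+\varphi/\varepsilon_k$ at which this function is no larger than at $(\lambda^{k-1},\theta^{k-1})$.*

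*Then $\theta^k$ is binary whenever $\varepsilon_k<1/(4\bar\Gamma)$. The first binary iterate with $k\ge0$ satisfies*
$$
G(\lambda^k,\theta^k)\le G(\lambda^{-1},\theta^{-1})+\beta^{-1}(1+\ln p)\,\bar\Gamma .
$$

*Proof.* Put $\mu_k=1/\varepsilon_k$, $P=\Theta_{\theta^k}$, and $H=\nabla^2_{\theta\theta}G(\lambda^k,\theta^k)$. The second-order necessary condition gives $H\succeq2\mu_kI$ on $E(P)$.

Let $y$ maximize $\varphi$ on $P$. Then $\nabla\varphi(y)\perp E(P_y)$, so every $z\in V(P_y)$ satisfies $0=\varphi(z)=\varphi(y)-\|z-y\|^2$. Using the pair $(P_y,y)$ in the definition of $\Gamma(H)$, we obtain
$$
\mu_k\max_P\varphi\le\bar\Gamma. \tag{10}
$$
If $P$ is not a vertex, it contains the midpoint of an edge, where $\varphi\ge1/4$. This proves the first claim.

Set $\mu_{-1}=0$ and $v_k=G(\lambda^k,\theta^k)+\mu_k\varphi(\theta^k)$. By hypothesis,
$$
v_k\le v_{k-1}+(\mu_k-\mu_{k-1})\varphi(\theta^{k-1}).
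$$
For $\mu\in\,]\mu_{k-1},\mu_k]$ we have $\varphi(\theta^{k-1})\le\min\{p/4,\bar\Gamma/(\beta\mu)\}$. This follows from (10) if $k\ge1$, and from $\mu_0\le4\bar\Gamma/p$ if $k=0$. At the first binary iterate, $\mu_k\le4\bar\Gamma/\beta$. Therefore
$$
v_k-v_{-1}\le\int_0^{4\bar\Gamma/\beta}\min\Big\{\frac p4,\frac{\bar\Gamma}{\beta\mu}\Big\}\,d\mu=\frac{1+\ln p}{\beta}\,\bar\Gamma.\qquad∎
$$

## 6 Two applications

### 6.1 Group structures and other combinatorial constraints

**Problem setting and formulation.** Assigning each feature to one group and selecting $\tau$ samples are both matroid constraints. We ask how much such a constraint can increase the rounding error. We also ask whether two error bounds that can be met separately can be met together. Let $\rho^\square_k$ be the maximum in (2) over the faces of $[0,1]^p$ of dimension at most $k$.

**Proposed method.** In both cases we run Algorithm 1 unchanged and estimate $e_k$.

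**Corollary 2.**

*(i) Let $K=-K$. Suppose that adjacent vertices of $\Theta$ differ in at most two coordinates, as they do in every matroid polytope [24, Chapter 40]. Then $e_k\le2\rho^\square_{2k}$, so the error in (8) is at most $2C\sum_{j<r}\rho^\square_{2n/2^j}$.*

*(ii) Let $\Theta$ be any 0/1 polytope, and let $K=K_1\cap K_2$ with $K_1,K_2$ symmetric convex bodies. Then the error in (8) is at most $2Cr\max\{\rho_{K_1}(\Theta),\rho_{K_2}(\Theta)\}$.*

*Proof.* Let $P$ be a face of dimension $l\le k$. A subset of $P$ of $\gamma_K$-diameter at most $2s$ lies in a translate of $2s(K\cap E(P))$. To show $e(P)\le 2s$, it thus suffices to cover $P$ by $4^l$ such sets.

(i) The space $E(P)$ is spanned by $l$ edge directions, so at most $2l$ coordinates vary on $P$. Hence $P$ lies in a face of the cube of dimension at most $2l$. That face is covered by $4^l$ translates of $\rho^\square_{2k}K$.

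(ii) Intersect the two coverings of $P$ by at most $2^l$ balls centered at its vertices. ∎

For example, let $A_1,\dots,A_p$ be symmetric $p\times p$ matrices of operator norm at most one, and take
$$
\gamma_K(h)=\max\Big\{\Big\|\sum_ih_iA_i\Big\|_{\rm op},\ \|h\|_\infty\Big\}.
$$
The proofs of the matrix Spencer theorem ([1] and [3, Section 2]) give, for any $k$ of these matrices, a signed sum of norm $O(p^{1/3}k^{1/6})$. Linear discrepancy is bounded by hereditary discrepancy [19], so $\rho_k^\square=O(p^{1/3}k^{1/6})$. By Corollary 2(i) and Theorem 3, every point of every matroid polytope can be rounded in randomized polynomial time with spectral error $O(\sqrt p)$ and no increase in a given linear cost.

### 6.2 Data distillation

**Problem setting and formulation.** We select $\tau$ out of $p$ samples to train a model $w\in\mathbb R^d$. The objective is $G(\theta)=F(w(\theta))$, and the lower-level function is
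$$
f(\theta,w)=\ell_0(w)+\frac1\tau\sum_{i=1}^p\theta_i\ell_i(w),
$$
where all $\ell_i$ are $C^2$. Let $x\in\Theta$ and $\bar w=w(x)$. We assume that each $f(\theta,\cdot)$ is $\sigma$-strongly convex with an $M$-Lipschitz Hessian, and that $\nabla F$ is $M$-Lipschitz. We also assume that $\nabla F$, $\nabla\ell_i$, and $\nabla^2\ell_i$ have norm at most $M$ at $\bar w$, for $i\geq1$. Constants in this subsection depend only on $M$ and $\sigma$.

**Proposed method.** We bound $G$ by a convex quadratic, using one lower-level solve. Put $v=\nabla^2_{ww}f(x,\bar w)^{-1}\nabla F(\bar w)$ and
$$
J_1h=\frac1\tau\sum_ih_i\nabla\ell_i(\bar w),\qquad J_2h=\frac1\tau\sum_ih_i\nabla^2\ell_i(\bar w)v,\qquad Jh=(J_1h,J_2h)\in\mathbb R^{2d}.
$$
Let $\mathcal L(\theta,w)=F(w)-\langle v,\nabla_wf(\theta,w)\rangle$ and $h=\theta-x$. Then
$$
G(\theta)=\mathcal L(\theta,w(\theta)),\qquad\mathcal L(\theta,\bar w)=G(x)-\langle v,J_1h\rangle,\qquad\nabla_w\mathcal L(\theta,\bar w)=-J_2h .
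$$
The map $\nabla_w\mathcal L(\theta,\cdot)$ is $(M+M^2/\sigma)$-Lipschitz, and strong convexity gives $\|w(\theta)-\bar w\|\le\|J_1h\|/\sigma$. Hence, for a constant $L$,
$$
G(\theta)\le\hat G(\theta):=G(x)-\langle v,J_1h\rangle+L\|Jh\|^2 .
$$
For any $\xi>0$, the function $\hat G$ satisfies Assumption 1(iii) with $g=\nabla\hat G$, $\omega(s)=Ls^2$, and $\gamma_K(h)^2=\|Jh\|^2+\xi^2\|h\|^2$. Running Algorithm 1 on $\hat G$ with small $\delta$ therefore gives loss $O(r\rho^2)$ over any 0/1 polytope. For budgets, including one budget per class or data source, the bound becomes explicit.

**Corollary 3.** *If $\Theta$ is a matroid polytope, one linear program followed by Algorithm 1 gives, with probability at least $1-r4^{-q}$, a point $z\in\Theta_{\rm bin}$ with*
$$
G(z)\le G(x)+O(d/\tau^2).
$$

*Proof.* Let $x'$ be a vertex of $\{\theta\in\Theta:J(\theta-x)=0\}$. Then $\hat G(x')=G(x)$ and $\dim\Theta_{x'}\le2d$. If $x'$ is binary, we are done.

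Otherwise take $\xi=1/\tau$. Every coordinate vector then has $\gamma_K$-norm $O(1/\tau)$, so independent randomized rounding shows that $\rho_k^\square=O(\sqrt k/\tau)$. Apply Theorem 2 to $\hat G$ on $\Theta_{x'}$, starting at $x'$, with $\delta=1/(r\tau^2)$. By Corollary 2(i), the sum in (9) is $O(\sum_j2^{-j}d/\tau^2)=O(d/\tau^2)$. ∎

**Comparison with rounding.** Take $p=2\tau$, the constraint $\sum_i\theta_i=\tau$, and $x=(1/2,\dots,1/2)$. Let $\ell_0=0$, let $\ell_i(w)=\frac12\|w-a_i\|^2$ with $\|a_i\|\le1$, and let $F(w)=\frac12\|w-w(x)\|^2$. Then $x$ solves the relaxation with value zero, and
$$
G(z)=\frac1{2\tau^2}\Big\|\sum_i(z_i-\tfrac12)a_i\Big\|^2 .
$$

- Let $d\le2\tau$, let $a_1,\dots,a_d$ be orthonormal, and let the other $a_i$ vanish. Every binary point has loss $d/(8\tau^2)$, so the rate in Corollary 3 is optimal.
- A deterministic rule that sees only $x$, such as top-$\tau$ thresholding, returns a fixed $z$. For $d=1$ and $a_i=2z_i-1$, its loss is $1/2$.
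- A randomized rule that sees only $x$ has average loss $1/(4\tau)$ over independent random signs $a_i$. Its expected loss is at least that for some choice of signs.

## 7 Conclusion

We showed that relaxed solutions over any 0/1 polytope can be made binary with an error within a logarithmic factor of the best face-preserving guarantee. The error may be measured by any convex body. The method needs only linear optimization over the binary set and evaluations of the gauge. For smooth objectives, the warm-started concave penalty method satisfies a similar bound.

Our guarantees are relative to the given relaxed point, and they do not address the global solution of the nonconvex relaxation. We have not proved that the logarithmic factor is necessary, and we have not optimized the constants or the running time.

## A Auxiliary results

We collect here the standard counting facts used in Section 4.

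**Lemma 2.** *If $X,Y\subset\mathbb R^k$ are convex bodies, then $X$ is covered by at most $\operatorname{vol}(X+Y)/\operatorname{vol}Y$ translates of $Y-Y$.*

*Proof.* Take a maximal family of pairwise disjoint sets $a+Y$ with $a\in X$. They lie in $X+Y$, which bounds their number. For each $x\in X$, the set $x+Y$ meets some $a+Y$ in the family, so $x\in a+Y-Y$. ∎

**Lemma 3.** *A $k$-dimensional face of $\Theta$ has at most $2^k$ vertices. Moreover, $1/(8R)\le e_k\le\rho\le R\sqrt p$ for every $k\ge1$.*

*Proof.* Some projection onto $k$ coordinates is injective on the affine hull of the face. It maps the vertices into $\{0,1\}^k$, which proves the first claim. By (2), every face $P$ is contained in $V(P)-\rho(K\cap E(P))$, so $e_k\le\rho$.

An edge has length at least one, while four translates of $-sK$ cover a length of at most $8sR$. Hence $e_k\ge e_1\ge1/(8R)$. Finally, $\gamma_K\le R\|\cdot\|$ and $\Theta$ has diameter at most $\sqrt p$. ∎

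## B Proof of Theorem 3

We write $\mathrm{poly}$ for a polynomial in $p$, $\log R$, and the encoding lengths of $x$ and $c$. We use three known facts, in which $\zeta>0$ is an accuracy parameter.

**(a)** With the optimization oracle, the following tasks take polynomial time [15, Sections 4.3, 6.4 and 6.5]:

- separating over $\Theta$, and intersecting it with a rational ray;
- finding the affine hull of $\Theta_y$ for rational $y$, which equals that of $\Theta\cap(2y-\Theta)$;
- writing a rational point of $\Theta$ as a convex combination of at most $p+1$ vertices;
- minimizing a $2^{\rm poly}$-Lipschitz convex function over a face up to error $\zeta$, with polynomial dependence on $\log(1/\zeta)$.

In the last task, exact feasibility is obtained by a small move toward a relative interior point.

**(b)** Consider a convex body in a rational subspace, given by a weak membership oracle and by inscribed and circumscribed balls of radii between $2^{-\rm poly}$ and $2^{\rm poly}$. One can generate a rational point of the subspace that, under a suitable coupling, is within $\zeta$ of a uniform point of the body except with probability $\eta'$. The time is polynomial in the data, $\log(1/\zeta)$, and $1/\eta'$ [12].

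**(c)** A convex body with barycenter $\bar m$ and covariance matrix $\Sigma$ contains $\bar m+\Sigma^{1/2}\mathbb B$ [16, Theorem 4.1].

**The outer loop.** Take $g=c$ if a cost is given, and $g=c=0$ otherwise. Let $\Delta$ be a common denominator of $\langle c,x\rangle$ and the entries of $c$, and set $\delta=1/(4r\Delta)$. We run Algorithm 1 with the approximate trials described below. A trial that exceeds its time bound is discarded, and the algorithm gives up if $t>2^{31}R\sqrt p$.

A point $\theta^+\in\Theta_\theta$ is accepted only if three tests succeed:

- its face dimension is at most half that of $\theta$;
- $\langle c,\theta^+-\theta\rangle\le2\delta$;
- an evaluation of $\gamma_K(\theta^+-\theta)$ with error at most $t/2$ returns at most $3t$.

Accepted steps therefore have gauge at most $4t$. The total cost increase is at most $2r\delta<1/\Delta$. It is an integer multiple of $1/\Delta$, so it is nonpositive.

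It remains to show that a trial with $t\ge2^{30}e_k$ is accepted with probability at least $1/2$. The proof of Theorem 2, with $q=\lceil\log_2(r/\eta)\rceil$, then gives the result. We choose $\eta'$ so that all couplings in a trial succeed except with probability $1/25$.

**The drift.** Let $X=K\cap E(\Theta_y)$ have barycenter $\bar m$ and covariance $\Sigma$. Put $\mathcal E=\Sigma^{1/2}\mathbb B$ and $S=(X-\bar m)\cap(\bar m-X)$. By (c), $\mathcal E\subseteq S$.

The mean of $400p^2$ independent uniform points of $X$ lies in $\bar m+\mathcal E/4$ except with probability $1/(25p)$, by Chebyshev's inequality. The ellipsoid $\mathcal E$ contains a ball of radius $2^{-\rm poly}$ in $E(\Theta_y)$, because $X$ does. By (b), we thus obtain a rational point $m\in\bar m+S/2$. Then $m+S/2\subseteq X$, so $m$ is a center by [20].

A trial needs at most $p$ centers, so all of them are valid except with a further probability $1/25$. The drift itself is computed exactly by (a). Each pass multiplies the common denominator of $y$ and $s$ by at most $2^{\rm poly}$, so encoding lengths stay polynomial.

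**The shift.** By (6), fact (b) applies to $B$, and $\gamma_B$ can be evaluated to any accuracy by bisection. Let $u$ be uniform in $y+B$, and let $\tilde u$ be its rational approximation. Let $\theta^*$ be the exact output of step 4 for $u$, and let $\psi(z-u)$ denote the objective of that step. By Lemma 1, $\dim\Theta_{\theta^*}\le k/2$ except with probability $1/4$.

Except with probability $1/25$, we have $\gamma_B(y-u)\le1-1/(25p)$. Then $y$ is a Slater point for the constraint $\gamma_B(z-u)\le1$, and its multiplier is at most $25p(\max_B\psi-\min_B\psi)$. For a larger number $N=2^{\rm poly}$, the point $\theta^*$ therefore minimizes
$$
\Psi_u(z)=\psi(z-u)+N\max\{0,\gamma_B(z-u)-1\}
$$
over $\Theta_y$. This function is $2^{-\rm poly}$-strongly convex in $z$, and it is $2^{\rm poly}$-Lipschitz in $(z,u)$ on the relevant bounded set. Minimizing $\Psi_{\tilde u}$ up to error $\zeta$ thus gives a rational $\tilde\theta\in\Theta_y$ with
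$$
\|\tilde\theta-\theta^*\|\le\zeta':=2^{\rm poly}\sqrt\zeta .
$$

**Identifying the face.** Write $\tilde\theta=\sum_v\alpha_vv$ as a convex combination of at most $p+1$ vertices. Every facet of a 0/1 polytope is defined by an integer inequality whose normal has length at most $A=2^{\rm poly}$. If $v\notin\Theta_{\theta^*}$, one such inequality is tight at $\theta^*$ and has slack at least one at $v$. Hence $\alpha_v\le A\zeta'$.

Fix a power of two $\kappa$ with $A\zeta'<\kappa<1/(p+1)$. Round all weights down to multiples of $\kappa$, and give the remainder to a vertex of largest weight. That vertex belongs to $\Theta_{\theta^*}$, and all vertices outside this face receive weight zero. The resulting point $\theta^+$ lies in $\Theta_{\theta^*}$, within distance $\zeta'+(p+1)\sqrt p\,\kappa$ of $\theta^*$.

Choose first $\kappa$ and then $\zeta$, both of the form $2^{-\rm poly}$, so that this distance is at most $\min\{t/(2R),\delta/(1+\|c\|)\}$. By (5), $\theta^+$ then passes all three tests whenever $\dim\Theta_{\theta^*}\le k/2$. Its encoding length depends only on $p$ and $\kappa$. The total failure probability is at most $1/4+3/25<1/2$, which completes the proof. ∎
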